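\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\MM}{\mathcal M}
\newcommand{\Mo}{\mathcal M^{\circ}}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\Tan}{\mathrm{Tan}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\inte}{\operatorname{int}}

\title{Rigidity of parametric families closed under barycenters\\ in the Wasserstein space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
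\maketitle

\begin{abstract}
Bigot and Klein gave sufficient conditions for the Wasserstein barycenter of a parametric random measure to be obtained by averaging optimal transport maps. We prove that, for positive densities on a fixed bounded domain, this averaging formula is forced as soon as the model is closed under barycenters. We consider a family of probability densities on $\RR^d$, with finite second moments, which has finite topological dimension and contains the weighted barycenters of any two of its members. The dimension $d$ is arbitrary and no smoothness is assumed. If the sets where the densities are positive all have the same finite volume, then the optimal maps of the family compose, and the formula holds for every reference measure in the family. For densities that are positive on a common closed convex set $\Omega$ and vanish outside it, the same conclusion holds for all such families if and only if $\Omega$ contains no affine plane. For any such $\Omega$, the optimal maps split into a part that composes and a part acting on a subspace along which the family has a scale parameter. As an application, the iterated barycenters of three positive H\"older densities on a cube form a set whose dimension is either at most two or infinite.
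\end{abstract}

\section{Introduction}

The barycenter of a random probability measure $\bmu$ on $\RR^d$ is its Fr\'echet mean for the quadratic Wasserstein distance $W_2$ \cite{AC,LGL}. It is the minimizer $\mu^\ast$ of
\[
J(\nu)=\tfrac12\,\EE\, W_2^2(\nu,\bmu)
\]
over probability measures $\nu$ with a finite second moment, and it is rarely explicit. Bigot and Klein \cite{BK} studied the case where $\bmu$ is drawn from a parametric family of compactly supported densities, as in deformable models of signals and images. Write $T_{\mu\nu}$ for the optimal map from $\mu$ to $\nu$, and fix a reference measure $\mu_0$. They gave conditions under which
\begin{equation}\label{eq:average}
\mu^\ast=\bar T\#\mu_0,\qquad \bar T=\EE\,(T_{\mu_0\bmu}).
\end{equation}
Their main condition is that $T_{\mu_0\bmu}\circ\bar T^{-1}$ is again an optimal map.

This condition is restrictive, and one may hope for tractable models that do not satisfy it. The Gaussian family is such a model. It has finitely many parameters and is closed under barycenters, although \eqref{eq:average} fails in it when $d\ge2$. Is there a comparable model for images, that is, for densities on a fixed window? Is there one for random vectors with positive entries? We show that there is none, in any dimension.

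\subsection{Parametric families closed under barycenters}

Let $\PP$ be the set of absolutely continuous probability measures on $\RR^d$ with a finite second moment, endowed with $W_2$. The density of $\mu$ is $\rho_\mu$, and $I$ is the identity map. The barycenter of $\mu,\nu\in\PP$ with weights $1-t$ and $t$ is the displacement interpolation \cite{McCann}
\[
[\mu,\nu]_t=\big((1-t)I+tT_{\mu\nu}\big)\#\mu .
\]
A nonempty set $\MM\subset\PP$ will be called
\begin{itemize}
\item \emph{stable} if $[\mu,\nu]_t\in\MM$ for all $\mu,\nu\in\MM$ and $t\in[0,1]$;
\item \emph{parametric} if the metric space $(\MM,W_2)$ has finite topological dimension;
\item \emph{compatible} if $T_{\nu\nu'}\circ T_{\mu\nu}=T_{\mu\nu'}$ holds $\mu$-a.e.\ for all $\mu,\nu,\nu'\in\MM$.
\end{itemize}
The second requirement is weak. It holds when $\MM$ has finite Hausdorff dimension, for instance when $\MM=\{\mu_\theta:\theta\in\Theta\}$ with $\Theta\subset\RR^n$ and $\theta\mapsto\mu_\theta$ locally H\"older. It also holds when $\Theta$ is open or closed and $\theta\mapsto\mu_\theta$ is only continuous and injective \cite{HW}.

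For a stable parametric family, compatibility is equivalent to the validity of \eqref{eq:average} for every $\mu_0\in\MM$ and every random member $\bmu$ of $\MM$ for which $J$ is finite (Proposition \ref{prop:average}). The problem is therefore to decide when stability implies compatibility.

\subsection{Main results}

Let $\MM$ be stable and parametric. No regularity is required of the densities or of the optimal maps.

\medskip\noindent\emph{Domains of finite volume} (Theorem \ref{theo:volume}). If the sets $\{\rho_\mu>0\}$, $\mu\in\MM$, all have the same finite Lebesgue measure, then $\MM$ is compatible. After a change of parameter it is a linear deformable model
\[
\mu_\theta=\Big(I+\sum_{j=1}^p\theta_j\nabla\psi_j\Big)\#\mu_0,\qquad \theta\in\Theta,
\]
where $\Theta$ is convex and the Hessians of the $\psi_j$ commute $\mu_0$-a.e. The barycenter of $\mu_{\btheta}$, for a square integrable $\btheta$, is $\mu_{\EE\btheta}$.

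\medskip\noindent\emph{Convex domains} (Theorem \ref{theo:split} and Corollary \ref{coro:plane}). Suppose that the densities are positive a.e.\ on a common closed convex set $\Omega$ and vanish outside it. Then there is a linear subspace $V$, with $\Omega+V=\Omega$ and $\dim V\neq1$, such that all the optimal maps of $\MM$ are product maps on $V^\perp\times V$. The marginals on $V^\perp$ are compatible. The family contains the small dilations along $V$ of each member of a dense open subset, and it is compatible exactly when $V=\{0\}$. Thus $\Omega$ carries a non-compatible stable parametric family of positive densities if and only if it contains an affine plane.

\medskip\noindent\emph{Images} (Theorem \ref{theo:gap}). Take $k$ positive H\"older densities on the cube $[0,1]^d$. The smallest stable family containing them has dimension at most $k-1$ if they are compatible, and infinite dimension otherwise. In the second case no stable parametric model contains the data, whatever the supports of its other members.

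\medskip
All three results come from Theorem \ref{theo:main}, which has no assumption on supports. Composing optimal maps around closed chains of members of $\MM$ gives a group of transformations that preserve a given member $\mu$. Let $N$ be the average of this group. We prove that $r=I-N$ is a direction of the model: $(I+tr)\#\mu\in\MM$ for small $t$ of both signs, provided that $\mu$ is an interior point. We also prove that the Jacobian of $N$ vanishes $\mu$-a.e.\ on $\{r\neq0\}$. Hence a non-compatible model has a direction which, followed to $t=-1$, collapses a part of the domain. This cannot happen if the volume is finite and constant.

\subsection{Relation to earlier work}

Compatible families were introduced, as admissible deformations, by Boissard, Le Gouic and Loubes \cite{BLL}, who proved the empirical form of \eqref{eq:average} for them. The standard examples are measures on the line, measures with a common copula, radial distortions and commuting linear maps \cite[Section 2.3]{PZ}. The population formula is due to Bigot and Klein \cite{BK}. Compatibility is also the usual hypothesis under which linearized barycenters are exact \cite{WMAM}. In these works a property of compositions of optimal maps is assumed. Here it is deduced from closure under barycenters.

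The classical stable families that are not compatible are the Gaussian and elliptical ones \cite{McCann,Takatsu,AC,ABCM}; see \cite{AR} for recent work on elliptical laws. The fixed-point algorithm of \cite{ABCM} iterates \eqref{eq:average}. Under the assumptions of Theorem \ref{theo:volume} it reaches the barycenter in one step from any member of the model. Kloeckner \cite{Kloeckner} studied the flats and the cone structure of the whole Wasserstein space. Hamm, Moosm\"uller, Schmitzer and Thorpe \cite{HMST} constructed curved finite-dimensional submanifolds of the Wasserstein space over a compact domain, without requiring them to be stable. We know of no published result that derives compatibility from stability on a fixed domain.

Several ingredients have known ancestors. The group of closed chains is a discrete version of the holonomy of Otto's submersion \cite{Otto}. The affine subspace found in Section \ref{sec:beyond} is reminiscent of the affine fiber of a metric fibration of Euclidean space \cite{GW}. We average over the group as in the mean ergodic theorem of Alaoglu and Birkhoff \cite{AB}. Lemma \ref{lem:lip} uses the familiar Lipschitz regularity of optimal maps issued from the interior of a geodesic \cite[Chapter 8]{Villani}, and Lemma \ref{lem:thin} is a variant of the convexity estimate in \cite{Gigli}. The Legendre function in Section \ref{sec:jacobian} is a classical tool for degenerate gradient maps, as in \cite{HN}.

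\subsection{Organisation}

Section \ref{sec:linear} shows that the optimal maps of a stable parametric family span a finite-dimensional space. Section \ref{sec:chains} proves the structure theorem. Section \ref{sec:explicit} treats domains of finite volume, Section \ref{sec:images} treats images, and Section \ref{sec:empirical} gives the consequences for the empirical barycenter. Section \ref{sec:beyond} covers unbounded convex domains.

\section{Linear structure of a stable parametric family}\label{sec:linear}

\subsection{Definitions, notation and standard facts}

We write $L^2(\mu)$ for the space of square integrable vector fields, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The Lebesgue measure of $A$ is $|A|$, and $\Id$ is the identity matrix. A function is $C^{1,1}$ if it is differentiable on $\RR^d$ with a Lipschitz gradient. We put $\log_\mu\nu=T_{\mu\nu}-I$. The following facts are standard \cite{McCann,AGS,Villani}.
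\begin{itemize}
\item[(F1)] For $\mu,\nu\in\PP$ the optimal coupling is unique and is induced by $T_{\mu\nu}$. A map pushing $\mu$ onto $\nu$ equals $T_{\mu\nu}$ if and only if it is $\mu$-a.e.\ the gradient of a lower semicontinuous convex function. One has $T_{\nu\mu}\circ T_{\mu\nu}=I$, $\mu$-a.e.
\item[(F2)] The curve $t\mapsto[\mu,\nu]_t$ is a constant speed geodesic in $\PP$, and its points form a compatible family. It depends continuously on $(\mu,\nu,t)$.
\item[(F3)] The map $\log_\mu:\PP\to L^2(\mu)$ is continuous. Since $W_2(\nu,\nu')\le\|T_{\mu\nu}-T_{\mu\nu'}\|$, it is a homeomorphism onto its image.
\item[(F4)] The closure $\Tan_\mu$ of $\{\nabla f:f\in C_c^\infty(\RR^d)\}$ in $L^2(\mu)$ contains $I$ and every $T_{\mu\nu}$ \cite[Theorem 8.5.1]{AGS}.
\end{itemize}
We use three results of dimension theory \cite[Chapters IV and VI]{HW}.
\begin{itemize}
\item[(D1)] Let $X$ be a separable metric space, $\Phi:X\to\RR^k$ a bounded continuous map, and $b\in\RR^k$. If every continuous map that is uniformly close enough to $\Phi$ takes the value $b$, then $\dim X\ge k$.
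\item[(D2)] A subset of $\RR^p$ has dimension at most $p$, with equality if and only if its interior is nonempty.
\item[(D3)] A homeomorphism between two subsets of $\RR^p$ maps interior points to interior points.
\end{itemize}
We also use the area formula, and the fact that two locally Lipschitz maps which agree on a measurable set have the same derivative a.e.\ on that set \cite{EG}.

\begin{lem}\label{lem:dense}
A subset of $\PP$ with a dense compatible subset is compatible.
\end{lem}

\begin{proof}
Fix $\mu$ in the dense subset. The identity $W_2(\nu,\nu')=\|T_{\mu\nu}-T_{\mu\nu'}\|$ holds on that subset, and by (F3) on the whole set. By (F1) it gives $T_{\nu\nu'}=T_{\mu\nu'}\circ T_{\nu\mu}$ for all $\nu,\nu'$, which implies compatibility.
\end{proof}

\subsection{The span of the optimal maps}

Until the end of Section \ref{sec:chains}, $\MM$ is a stable family of topological dimension $p<\infty$. For $\mu\in\MM$ let
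\[
C_\mu=\log_\mu(\MM),\qquad H_\mu=\operatorname{span}C_\mu\subset\Tan_\mu .
\]
Stability gives $tC_\mu\subset C_\mu$ for $0\le t\le1$.

\begin{prop}\label{prop:span}
For every $\mu\in\MM$, the space $H_\mu$ has dimension $p$ and $C_\mu$ has nonempty interior in $H_\mu$. The set
\[
\Mo=\{\nu\in\MM:\ \log_\mu\nu\in\inte C_\mu\}
\]
does not depend on $\mu$. It is stable, and it is open and dense in $\MM$.
\end{prop}

\begin{proof}
Let $v_1,\dots,v_k\in C_\mu$ be linearly independent. We show that $k\le p$. By (F4) there are $f_1,\dots,f_k\in C_c^\infty$ with $\langle\nabla f_i,v_j\rangle=\delta_{ij}$. Put $m(\nu)=(\int f_i\,d\nu)_{i\le k}$ and $\nu_j=(I+\varepsilon v_j)\#\mu\in\MM$, where $0<\varepsilon\le 1$. With $(e_j)$ the canonical basis of $\RR^k$, Taylor's formula gives
\[
m(\nu_j)=m(\mu)+\varepsilon e_j+O(\varepsilon^2),\qquad
\big|m([\nu,\nu']_t)-(1-t)m(\nu)-t\,m(\nu')\big|\le c\,W_2^2(\nu,\nu').
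\]
For $t\in[0,1]^k$ define $\sigma_0(t)=\mu$ and $\sigma_j(t)=[\sigma_{j-1}(t),\nu_j]_{t_j}$. These measures belong to $\MM$, depend continuously on $t$, and lie at distance $O(\varepsilon)$ from $\mu$. Setting $\Phi=(m-m(\mu))/\varepsilon$, we obtain, uniformly in $t$,
\[
\Phi(\sigma_k(t))=\Lambda(t)+O(\varepsilon),\qquad \Lambda_j(t)=t_j\prod_{i>j}(1-t_i).
\]
The map $\Lambda$ is a homeomorphism of $(0,1)^k$ onto an open simplex. Let $B$ be a closed ball in this simplex, with center $b$ and radius $\varrho$. Fix $\varepsilon$ so small that the error above is at most $\varrho/2$. If $\Phi':\MM\to\RR^k$ is continuous and $|\Phi'-\Phi|\le\varrho/2$, then $G=\Phi'\circ\sigma_k\circ\Lambda^{-1}$ satisfies $|G(y)-y|\le\varrho$ on $B$. Brouwer's theorem, applied to $y\mapsto b+y-G(y)$, shows that $G$, and hence $\Phi'$, takes the value $b$. By (D1), $k\le p$.

Thus $\dim H_\mu\le p$. By (F3), $C_\mu$ is homeomorphic to $\MM$. By (D2), $\dim H_\mu=p$ and $C_\mu$ has nonempty interior. By (D3), $\Mo$ does not depend on $\mu$, and it is clearly open. Finally, $t\inte C_\mu\subset\inte C_\mu$ for $0<t\le1$. Hence $[\mu,\nu]_t\in\Mo$ whenever $\mu\in\MM$, $\nu\in\Mo$ and $0<t\le 1$. This proves density and stability.
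\end{proof}

In particular, if $\mu\in\Mo$ and $u\in H_\mu$ is small enough, then $I+u$ is the optimal map from $\mu$ to a member of $\Mo$.

\subsection{About the regularity of the optimal maps}

\begin{lem}\label{lem:lip}
\emph{(i)} Let $\mu\in\MM$ and let $\mathcal K\subset\Mo$ be compact. There is $a\in(0,1)$ such that, for every $\nu\in\mathcal K$, one has $T_{\mu\nu}=aI+(1-a)T_{\mu\tilde\nu}$ for some $\tilde\nu\in\MM$.

\emph{(ii)} If $\nu\in\Mo$, every element of $H_\nu$ is $\nu$-a.e.\ the gradient of a $C^{1,1}$ function.
\end{lem}

\begin{proof}
The set $\log_\mu(\mathcal K)$ is a compact subset of $\inte C_\mu$. Hence $(1-a)^{-1}\log_\mu(\mathcal K)\subset C_\mu$ for small $a>0$, which is (i). For (ii), let $\mu\in\MM$. By (i), $T_{\mu\nu}$ is the gradient of an $a$-strongly convex function. The conjugate of this function is $C^{1,1}$, and its gradient is $T_{\nu\mu}$. The fields $T_{\nu\mu}-I$ span $H_\nu$.
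\end{proof}

From now on we always use such Lipschitz representatives, defined on all of $\RR^d$.

\section{Averaging over closed chains of optimal maps}\label{sec:chains}

For $\mu\in\Mo$, let $\Gamma_\mu$ be the set of all maps
\[
h=T_{\nu_k\mu}\circ T_{\nu_{k-1}\nu_k}\circ\dots\circ T_{\nu_1\nu_2}\circ T_{\mu\nu_1},\qquad \nu_1,\dots,\nu_k\in\Mo,
\]
taken modulo $\mu$-null sets. It is a group of $\mu$-preserving transformations, each of which has a Lipschitz representative. Every element is a product of \emph{triangles}
\[
h_{\nu\nu'}=T_{\nu'\mu}\circ T_{\nu\nu'}\circ T_{\mu\nu}.
\]
Let $F_\mu$ be the space of all $e\in L^2(\mu)$ such that $e\circ h=e$ for every $h\in\Gamma_\mu$. Let $\Pi_\mu$ and $P_\mu$ be the orthogonal projections of $L^2(\mu)$ onto $F_\mu$ and $H_\mu$. The operator $\Pi_\mu$ is the conditional expectation given the invariant sets. We define
\[
N_\mu=\Pi_\mu I,\qquad r_\mu=I-N_\mu .
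\]
The map $N_\mu$ is an average of compositions of optimal maps, in the sense that
\begin{equation}\label{eq:hull}
N_\mu\ \text{belongs to the closed convex hull of $\Gamma_\mu$ in $L^2(\mu)$.}
\end{equation}
Indeed, the isometries $e\mapsto e\circ h$ preserve this hull, so its point of least norm lies in $F_\mu$. All points of the hull have the same projection $N_\mu$ on $F_\mu$, so that point is $N_\mu$.

\begin{theo}\label{theo:main}
Let $\MM\subset\PP$ be stable and parametric, let $\mu\in\Mo$, and put $r=r_\mu$.
\begin{itemize}
\item[\emph{(i)}] One has $\Pi_\mu H_\mu\subset H_\mu$ and $r\in H_\mu$. In particular $r$ is a Lipschitz gradient field, and $(I+tr)\#\mu\in\MM$ for all $t$ in a neighborhood of $0$.
\item[\emph{(ii)}] For $\mu$-a.e.\ $x$, one has $Dr(x)^{\top}r(x)=r(x)$.
\item[\emph{(iii)}] The family $\MM$ is compatible if and only if $r=0$, $\mu$-a.e.
\end{itemize}
\end{theo}

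Assertion (iii) is immediate. One has $r=0$ if and only if $I\in F_\mu$, that is, $\Gamma_\mu=\{I\}$. This says that $T_{\nu\nu'}=T_{\mu\nu'}\circ T_{\nu\mu}$ on $\Mo$, which is the compatibility of $\Mo$. Lemma \ref{lem:dense} extends it to $\MM$. We now prove the other two assertions.

\subsection{Proof of assertion (i)}

The next lemma compares the spaces $H_\mu$ and $H_\nu$ at two members of the family.

\begin{lem}\label{lem:key}
Let $\mu,\nu\in\Mo$, $v\in H_\nu$ and $g=v\circ T_{\mu\nu}$. Then $g-P_\mu g$ is orthogonal to $\Tan_\mu$ and to $F_\mu$.
\end{lem}

\begin{proof}
The point $\log_\nu\mu$ is interior to $C_\nu$. For small $\varepsilon>0$ there is therefore $\mu_\varepsilon\in\Mo$ with $T_{\nu\mu_\varepsilon}=T_{\nu\mu}+\varepsilon v$. Put $u_\varepsilon=\log_\mu\mu_\varepsilon\in H_\mu$. Then
\begin{equation}\label{eq:polar}
I+\varepsilon g=T_{\nu\mu_\varepsilon}\circ T_{\mu\nu}=(I+u_\varepsilon)\circ h_{\nu\mu_\varepsilon}.
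\end{equation}
Both $I+\varepsilon g$ and $I+u_\varepsilon$ push $\mu$ onto $\mu_\varepsilon$, and the second map is optimal. Hence $\|u_\varepsilon\|\le\varepsilon\|g\|$. As $H_\mu$ has finite dimension, $u_\varepsilon/\varepsilon$ converges to some $u\in H_\mu$ along a sequence $\varepsilon\to0$.

For $f\in C_c^\infty$ we have $\int f\circ(I+\varepsilon g)\,d\mu=\int f\circ(I+u_\varepsilon)\,d\mu$. Taylor's formula gives $\langle\nabla f,\varepsilon g-u_\varepsilon\rangle=O(\varepsilon^2)$. Thus $g-u\perp\Tan_\mu$. Since $H_\mu\subset\Tan_\mu$, it follows that $u=P_\mu g$.

For $e\in F_\mu$, equation \eqref{eq:polar} gives $\langle I+\varepsilon g,e\rangle=\langle I+u_\varepsilon,e\rangle$. Hence $\langle g-u,e\rangle=0$.
\end{proof}

Fix $\mu,\nu\in\Mo$ and put $T=T_{\mu\nu}$. Composition with $T$ is an isometry of $L^2(\nu)$ onto $L^2(\mu)$. It maps $F_\nu$ onto $F_\mu$, because $\Gamma_\mu=T^{-1}\circ\Gamma_\nu\circ T$. In $L^2(\mu)$ consider the three spaces
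\[
H=H_\mu,\qquad H'=H_\nu\circ T,\qquad L=H+H',
\]
with orthogonal projections $P$, $P'$ and $P_L$.

Let $e\in F_\mu$, or let $e=I$, which belongs to $\Tan_\mu$. For $g\in H'$, Lemma \ref{lem:key} gives $\langle e-Pe,g\rangle=\langle e,g-Pg\rangle=0$. Hence $e-Pe\perp L$, that is, $Pe=P_Le$. Exchanging the roles of $\mu$ and $\nu$, we find in the same way that $P'e=P_Le$ for $e\in F_\mu$ and for $e=T$.

Therefore $P$ and $P'$ agree on $F_\mu$. Moreover $T-I\in L$, so
\[
I-PI=I-P_LI=T-P_LT=T-P'T .
\]
In the original notation, these two conclusions read
\[
(P_\nu e')\circ T_{\mu\nu}=P_\mu(e'\circ T_{\mu\nu})\quad(e'\in F_\nu),\qquad
(I-P_\nu I)\circ T_{\mu\nu}=I-P_\mu I .
\]
Applying them successively along a closed chain gives
\[
P_\mu F_\mu\subset F_\mu,\qquad I-P_\mu I\in F_\mu .
\]
The first inclusion implies that the self-adjoint operator $P_\mu$ commutes with $\Pi_\mu$. Hence $\Pi_\mu H_\mu\subset H_\mu$. The second then gives
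\[
r=I-\Pi_\mu I=P_\mu I-\Pi_\mu P_\mu I\in H_\mu .
\]
The remaining claims of (i) follow from Proposition \ref{prop:span} and Lemma \ref{lem:lip}. \qed

\subsection{Proof of assertion (ii)}\label{sec:jacobian}

We first show that a thin triangle is close to the identity.

\begin{lem}\label{lem:thin}
Let $\mathcal K\subset\Mo$ be compact and let $a$ be as in Lemma \ref{lem:lip}. Then
\[
\|h_{\nu\nu'}-I\|\le a^{-1}W_2(\nu,\nu')\qquad\text{for all }\nu,\nu'\in\mathcal K .
\]
\end{lem}

\begin{proof}
Let $X$ have law $\mu$. Put $Y=T_{\mu\nu}(X)$, $Y'=T_{\nu\nu'}(Y)$ and $X'=T_{\nu'\mu}(Y')=h_{\nu\nu'}(X)$. By Lemma \ref{lem:lip}, $Y=aX+(1-a)\tilde Y$, where the coupling $(X,\tilde Y)$ is optimal. Since $X'$ also has law $\mu$,
\[
\EE\,\tilde Y\cdot(X-X')\ge0,\qquad \EE\,X\cdot(X-X')=\tfrac12\EE|X-X'|^2 .
\]
Thus $\EE\,Y\cdot(X-X')\ge\frac a2\EE|X-X'|^2$. Since $Y'=T_{\mu\nu'}(X')$, the same argument gives $\EE\,Y'\cdot(X'-X)\ge\frac a2\EE|X-X'|^2$. Adding the two inequalities,
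\[
a\,\EE|X-X'|^2\le\EE\,(Y-Y')\cdot(X-X')\le W_2(\nu,\nu')\,\big(\EE|X-X'|^2\big)^{1/2}.\qedhere
\]
\end{proof}

By (i), $N=I-r$ is the gradient of a $C^{1,1}$ function $z$. Let $\ell$ be the Lipschitz constant of $N$, and set
\[
q(x)=x\cdot N(x)-z(x).
\]
This function is locally Lipschitz, and $\nabla q(x)=DN(x)^\top x$ wherever $N$ is differentiable. If $N(x)=N(y)$, then
\[
|q(y)-q(x)|=|z(y)-z(x)-N(x)\cdot(y-x)|\le\tfrac\ell2|y-x|^2 .
\]
Since $N\circ h=N$ holds $\mu$-a.e., it follows that
\begin{equation}\label{eq:quadratic}
\|q\circ h-q\|_{L^1(\mu)}\le\tfrac\ell2\,\|h-I\|^2\qquad\text{for all }h\in\Gamma_\mu .
\end{equation}

We claim that $q$ is invariant under $\Gamma_\mu$. It suffices to consider a triangle $h_{\nu\nu'}$. The geodesic from $\nu$ to $\nu'$ is a compact subset of $\Mo$. Put $\nu_j=[\nu,\nu']_{j/n}$. By (F2),
\[
h_{\nu\nu'}=h_{\nu_{n-1}\nu_n}\circ\dots\circ h_{\nu_0\nu_1}.
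\]
All the fact5ors preserve $\mu$. By \eqref{eq:quadratic} and Lemma \ref{lem:thin},
\[
\|q\circ h_{\nu\nu'}-q\|_{L^1(\mu)}\le\sum_{j=1}^n\|q\circ h_{\nu_{j-1}\nu_j}-q\|_{L^1(\mu)}\le\frac{\ell\,W_2^2(\nu,\nu')}{2a^2n}.
\]
Letting $n\to\infty$ proves the claim.

Now fix $h\in\Gamma_\mu$. It is Lipschitz and preserves the absolutely continuous measure $\mu$. For $\mu$-a.e.\ $x$, therefore, $h$ is differentiable at $x$ and $N$ is differentiable at $x$ and at $h(x)$. Differentiating the identities $N\circ h=N$ and $q\circ h=q$ gives, $\mu$-a.e.,
\[
DN(h(x))\,Dh(x)=DN(x),\qquad \big(DN(h(x))\,Dh(x)\big)^\top h(x)=DN(x)^\top x .
\]
Consequently $DN^\top(h-I)=0$, $\mu$-a.e. Multiplication by $DN^\top$ is a bounded operator on $L^2(\mu)$, so \eqref{eq:hull} yields $DN^\top(N-I)=0$. Since $DN=\Id-Dr$, this is (ii). The proof of Theorem \ref{theo:main} is complete. \qed

\begin{rem}
For a convex function $f$, the function $t\mapsto\int f(N+(1+t)r)\,d\mu$ is convex. By the conditional Jensen inequality it is minimal at $t=-1$. Thus every non-compatible stable parametric family contains a nonconstant geodesic that increases in the convex order.
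\end{rem}

\section{An explicit form of the barycenter on domains of finite volume}\label{sec:explicit}

\begin{theo}\label{theo:volume}
Let $\MM\subset\PP$ be stable and parametric. Suppose that $|\{\rho_\mu>0\}|$ is finite and does not depend on $\mu\in\MM$. Then $\MM$ is compatible.
\end{theo}

\begin{proof}
Take $\mu\in\Mo$, and put $A=\{\rho_\mu>0\}$ and $r=r_\mu$. Since $Dr$ is bounded and $|A|<\infty$, the function
\[
\mathcal V(t)=\int_A\det(\Id+t\,Dr(x))\,dx
\]
is a polynomial. For small $|t|$, the map $I+tr$ is a bi-Lipschitz homeomorphism of $\RR^d$ with positive Jacobian. Up to a null set, the density of $(I+tr)\#\mu$ is then positive exactly on $(I+tr)(A)$, a set of volume $\mathcal V(t)$. This measure belongs to $\MM$ by Theorem \ref{theo:main}(i). Hence $\mathcal V(t)=|A|$ near $0$, and therefore for all $t\in\RR$.

Take $t=-1$. By Theorem \ref{theo:main}(ii), the matrix $\Id-Dr$ is singular a.e.\ on $A\cap\{r\neq0\}$. It equals $\Id$ a.e.\ on $\{r=0\}$. Thus
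\[
|A|=\mathcal V(-1)=|A\cap\{r=0\}| .
\]
So $r=0$, $\mu$-a.e., and $\MM$ is compatible by Theorem \ref{theo:main}(iii).
\end{proof}

We now spell out what this means for barycenters. The implication from compatibility to \eqref{eq:average} is essentially known \cite{BLL,BK,PZ}. We include a proof because no smoothness is available here. A \emph{random member} of $\MM$ is a Borel random element $\bmu$ of $\MM$ with $\EE\int|x|^2d\bmu<\infty$. Its barycenter is unique, because $\bmu$ is absolutely continuous \cite{LGL}.

\begin{prop}\label{prop:average}
A stable family $\MM$ of finite dimension $p$ is compatible if and only if \eqref{eq:average} holds for every $\mu_0\in\MM$ and every random member $\bmu$. In that case all the barycenters $\mu^\ast$ belong to $\MM$. Moreover, for $\mu_0\in\Mo$ there are a convex neighborhood $\Theta$ of $0$ in $\RR^p$ and $C^{1,1}$ functions $\psi_1,\dots,\psi_p$ such that
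\begin{equation}\label{eq:normal}
\MM=\{\mu_\theta:\theta\in\Theta\},\qquad
T_{\mu_0\mu_\theta}=I+\sum_{j=1}^p\theta_j\nabla\psi_j,\qquad
W_2(\mu_\theta,\mu_{\theta'})=|\theta-\theta'| .
\end{equation}
The matrices $D^2\psi_j$ commute $\mu_0$-a.e., and the barycenter of a random member $\mu_{\btheta}$ is $\mu_{\EE\btheta}$.
\end{prop}

\begin{proof}
Assume that $\MM$ is compatible and let $\mu_0\in\MM$. Then $\log_{\mu_0}$ is an isometry, and it sends $[\nu,\nu']_t$ to $(1-t)\log_{\mu_0}\nu+t\log_{\mu_0}\nu'$. Hence $C_{\mu_0}$ is convex. A finite-dimensional convex set contains the mean of every integrable random vector with values in it. Thus $\bar T=T_{\mu_0\bar\mu}$ for some $\bar\mu\in\MM$. Let $\bmu'$ be an independent copy of $\bmu$. For $\nu\in\PP$,
\begin{align*}
2J(\nu)=\EE\|T_{\nu\bmu}-I\|^2
&\ge\tfrac12\EE\|T_{\nu\bmu}-T_{\nu\bmu'}\|^2\ge\tfrac12\EE\,W_2^2(\bmu,\bmu')\\
&=\tfrac12\EE\|T_{\mu_0\bmu}-T_{\mu_0\bmu'}\|^2=\EE\|T_{\mu_0\bmu}-\bar T\|^2=2J(\bar\mu).
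\end{align*}
By density and the continuity of $J$, this extends to all $\nu$ with a finite second moment. So $\mu^\ast=\bar\mu$.

Conversely, apply \eqref{eq:average} to the random member equal to $\nu$ or $\nu'$ with probability $\frac12$. Comparing the second moments of the two sides gives $\int T_{\mu_0\nu}\cdot T_{\mu_0\nu'}\,d\mu_0=\int x\cdot T_{\nu\nu'}(x)\,d\nu$. The coupling $(T_{\mu_0\nu},T_{\mu_0\nu'})\#\mu_0$ is therefore optimal, and $\MM$ is compatible.

Finally, \eqref{eq:normal} is obtained from an orthonormal basis $(\nabla\psi_j)$ of $H_{\mu_0}$. For small $u,v\in H_{\mu_0}$, compatibility and Lemma \ref{lem:lip} give $I+v=\nabla\phi\circ(I+u)$, $\mu_0$-a.e., with $\phi\in C^{1,1}$. Hence $(\Id+Dv)(\Id+Du)^{-1}$ is symmetric $\mu_0$-a.e., which means that the symmetric matrices $Du$ and $Dv$ commute.
\end{proof}

Under the assumptions of Theorem \ref{theo:volume} we have $T_{\mu_0\nu}\circ\bar T^{-1}=T_{\mu^\ast\nu}$ for all $\nu\in\MM$. The optimality of this composition, which is the main hypothesis of \cite[Theorem 5.1]{BK}, thus holds automatically.

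\begin{rem}
On a convex domain $\Omega$ the commutation condition is also sufficient. Let $\Theta$ be convex. Suppose that the $C^{1,1}$ functions $\frac12|x|^2+\sum_j\theta_j\psi_j$, $\theta\in\Theta$, are strongly convex on $\Omega$, that their Hessians commute a.e.\ there, and that their gradients $T_\theta$ map $\Omega$ onto $\Omega$. Then $T_{\theta'}\circ T_\theta^{-1}$ is Lipschitz with a symmetric positive Jacobian matrix, so it is the gradient of a convex function. The family $\{T_\theta\#\mu_0\}$ is therefore compatible and stable for any $\mu_0\in\PP$ carried by $\Omega$.
\end{rem}

\section{An application to deformable models of images}\label{sec:images}

Theorem \ref{theo:volume} puts a condition on every member of the model. For gray-level images on a rectangular window, a condition on the data is enough. Let $Q=[0,1]^d$, and let $\DD$ be the set of probability measures carried by $Q$ whose density is strictly positive and H\"older continuous on $Q$. The exponent may depend on the measure.

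\begin{lem}\label{lem:cube}
The family $\DD$ is stable. Its optimal maps are $C^1$ diffeomorphisms of $Q$ with positive definite Jacobian matrices.
\end{lem}

\begin{proof}
Let $\mu,\nu\in\DD$. Extend their densities to $\RR^d$ by reflection in the hyperplanes $\{x_i=m\}$, $m\in\mathbb Z$. The extensions are positive, H\"older and $2\mathbb Z^d$-periodic, with the same mean. By Cordero-Erausquin's theorem \cite{CE}, there is a unique map $T=\nabla\phi$ pushing the first onto the second, with $\phi$ convex and $\phi-\frac12|x|^2$ periodic. Moreover $\phi\in C^{2,\beta}$ for some $\beta>0$, and $D^2\phi$ is positive definite by the Monge--Amp\`ere equation.

By uniqueness, $T$ commutes with the reflections, and so does the $C^{1,\beta}$ diffeomorphism $T_t=(1-t)I+tT$. The $i$-th component of $T_t$ therefore equals $m$ on $\{x_i=m\}$, and it is strictly increasing in $x_i$. Hence $T_t^{-1}(Q)=Q$. It follows that $T=T_{\mu\nu}$ on $Q$, and that $[\mu,\nu]_t$ has the positive H\"older density $(\rho_\mu/\det DT_t)\circ T_t^{-1}$ on $Q$.
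\end{proof}

The \emph{hull} of a set $\mathcal S\subset\PP$ is the smallest stable family containing it. It consists of the measures obtained from $\mathcal S$ by finitely many weighted barycenters of pairs.

\begin{theo}\label{theo:gap}
Let $\mathcal S\subset\DD$. If $\mathcal S$ is not compatible, its hull has infinite topological dimension, so that no stable parametric family contains $\mathcal S$. If $\mathcal S$ is compatible and has $k$ elements, its hull is isometric to a Euclidean convex polytope of dimension at most $k-1$.
\end{theo}

\begin{proof}
By Lemma \ref{lem:cube} the hull is contained in $\DD$. If its dimension is finite, it is compatible by Theorem \ref{theo:volume}, and so is $\mathcal S$. This proves the first assertion.

Suppose now that $\mathcal S=\{\mu_1,\dots,\mu_k\}$ is compatible. Put $T_j=T_{\mu_1\mu_j}$. For $\lambda$ in the simplex, put $T_\lambda=\sum_j\lambda_jT_j$ and $\mu_\lambda=T_\lambda\#\mu_1$. By Lemma \ref{lem:cube}, $T_\lambda$ is bi-Lipschitz on $Q$, so $\mu_\lambda\in\PP$. The map $T_\lambda\circ T_j^{-1}=\sum_i\lambda_iT_{\mu_j\mu_i}$ is optimal, hence so is its inverse $T_j\circ T_\lambda^{-1}$. Averaging in $j$ shows that $T_{\lambda'}\circ T_\lambda^{-1}$ is optimal for all $\lambda'$. Therefore
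\[
W_2(\mu_\lambda,\mu_{\lambda'})=\|T_\lambda-T_{\lambda'}\|,\qquad [\mu_\lambda,\mu_{\lambda'}]_t=\mu_{(1-t)\lambda+t\lambda'} .
\]
The hull is thus the set of all $\mu_\lambda$, and it is isometric to the convex hull of $T_1,\dots,T_k$.
\end{proof}

For an example with $d\ge 2$, let $\mu_0$ be uniform on $Q$ and, for small $\varepsilon>0$, put
\[
T_1=I+\varepsilon\nabla(\cos\pi x_1),\qquad T_2=I+\varepsilon\nabla(\cos\pi x_1\cos\pi x_2).
\]
These are optimal diffeomorphisms of $Q$ whose Jacobian matrices do not commute, so $T_2\circ T_1^{-1}$ is not a gradient. The three measures $\mu_0$, $T_1\#\mu_0$ and $T_2\#\mu_0$ have analytic densities arbitrarily close to $1$, and their hull has infinite dimension. By contrast, the hull of any set of nondegenerate Gaussian measures has dimension at most $d(d+3)/2$.

\section{Behavior of the empirical barycenter}\label{sec:empirical}

Let $\bmu_1,\dots,\bmu_n$ be independent copies of a random member $\bmu$ of $\MM$, and let $\bar\bmu_n$ be their barycenter with equal weights. Its consistency is proved in \cite{BK,LGL}, and parametric rates are obtained in \cite{LPRS} under quantitative bounds on the Hessians of the transport potentials. In our setting no such bounds have to be assumed.

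\begin{coro}
Under the assumptions of Theorem \ref{theo:volume}, for every $\mu_0\in\MM$ and $n\ge1$,
\[
\bar\bmu_n=\Big(\frac1n\sum_{i=1}^nT_{\mu_0\bmu_i}\Big)\#\mu_0,\qquad
\EE\,W_2^2(\bar\bmu_n,\mu^\ast)=\frac1n\,\EE\,W_2^2(\bmu,\mu^\ast).
\]
If $\bmu=\mu_{\btheta}$ in the parametrization \eqref{eq:normal}, then $\sqrt n\,W_2(\bar\bmu_n,\mu^\ast)$ converges in law to the norm of a centered Gaussian vector with the covariance of $\btheta$.
\end{coro}

\begin{proof}
Apply Proposition \ref{prop:average} to the empirical law. This gives the first formula, and shows that $W_2(\bar\bmu_n,\mu^\ast)=|\frac1n\sum_i\btheta_i-\EE\btheta|$. The rest follows from the variance of a sample mean and the central limit theorem in $\RR^p$.
\end{proof}

\section{Beyond domains of finite volume}\label{sec:beyond}

The last section of \cite{BK} asks about measures without compact support. Let $\Omega\subset\RR^d$ be closed and convex with nonempty interior; the case $\Omega=\RR^d$ is allowed. Let $\PP_+(\Omega)$ be the set of $\mu\in\PP$ whose density is positive a.e.\ on $\Omega$ and zero outside $\Omega$. We write $m_\mu$ for the mean of $\mu$, and $\pi_V$ for the orthogonal projection onto a subspace $V$.

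\begin{theo}\label{theo:split}
Let $\MM\subset\PP_+(\Omega)$ be stable and parametric. There is a linear subspace $V\subset\RR^d$, with $\Omega+V=\Omega$ and $\dim V\neq1$, that has the following properties.
\begin{itemize}
\item[\emph{(i)}] For all $\mu,\nu\in\MM$, in the coordinates $(z,y)\in V^\perp\times V$,
\[
T_{\mu\nu}(z,y)=\big(T_{\mu^0\nu^0}(z),\,T_{\mu^1\nu^1}(y)\big),
\]
where the superscripts $0$ and $1$ denote the marginals on $V^\perp$ and on $V$.
\item[\emph{(ii)}] The family $\{\mu^0:\mu\in\MM\}$ is compatible.
\item[\emph{(iii)}] For $\mu\in\Mo$ one has $r_\mu(x)=\pi_V(x-m_\mu)$ on $\Omega$. In particular, the image of $\mu$ under the dilation $x\mapsto x+t\,\pi_V(x-m_\mu)$ belongs to $\MM$ for small $|t|$.
\item[\emph{(iv)}] The family $\MM$ is compatible if and only if $V=\{0\}$.
\end{itemize}
\end{theo}

\begin{proof}
Fix $\mu\in\Mo$, and write $r$, $N$ and $\Pi$ for $r_\mu$, $N_\mu$ and $\Pi_\mu$. An identity between continuous maps that holds $\mu$-a.e.\ now holds everywhere on $\Omega$.

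\medskip\noindent\emph{Step 1: the field lines of $r$ are half-lines.}
For small $|t|$, the map $I+tr$ is a homeomorphism of $\RR^d$ that pushes $\mu$ onto another measure with support $\Omega$. It therefore preserves $\Omega$ and $\inte\Omega$.

Put $\delta=|r|$, $O=\inte\Omega\cap\{r\neq0\}$ and $K=\Omega\cap\{r=0\}$. By Theorem \ref{theo:main}(ii), $\nabla\delta=r/\delta$ a.e.\ on $O$. The right-hand side is locally Lipschitz on $O$, so $\delta$ is $C^1$ there, with a gradient of norm one. Also $\nabla\delta=0$ a.e.\ on $K$. As $\Omega$ is convex, $\delta$ is $1$-Lipschitz on $\Omega$.

Consider the maximal integral curve of $r/\delta$ in $O$ through a point $x\in O$. It has unit speed, and $\delta$ increases along it at unit rate. Since $\delta$ is $1$-Lipschitz, the curve is straight. With $\omega=r(x)/|r(x)|$, it consists of the points
\[
x_s=N(x)+s\omega,\qquad s_-<s<s_+,\qquad\text{and}\qquad r(x_s)=s\omega,
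\]
where $0\le s_-<s_+\le\infty$. Suppose that an endpoint $s_\pm$ lies in $(0,\infty)$. For $s$ close to it we have $x_{s_\pm}=x_s+t\,r(x_s)$ with $|t|$ small, so $x_{s_\pm}\in\inte\Omega$. As $r(x_{s_\pm})\ne0$, this point lies in $O$, which contradicts maximality. Thus $s_-=0$ and $s_+=\infty$. In particular $N(x)\in K$.

\medskip\noindent\emph{Step 2: $r$ is affine.}
Let $x\in O$ and $k\in K$. For all $s>0$,
\[
s=\delta(x_s)\le|x_s-k|=|N(x)-k+s\omega| .
\]
Squaring and letting $s\to\infty$ gives $(N(x)-k)\cdot r(x)\ge0$. By continuity, this inequality and the inclusion $N(x)\in K$ hold for all $x\in\Omega$; both are trivial on $K$.

On the other hand, $N-k\in F_\mu$ and $r\perp F_\mu$, so $\int(N-k)\cdot r\,d\mu=0$. Hence
\[
(N(x)-k)\cdot r(x)=0\qquad\text{for all }x\in\Omega,\ k\in K .
\]
Let $V_\mu$ be the orthogonal complement of $\operatorname{span}(K-K)$. We have shown that $x=N(x)+r(x)$ with $N(x)\in K$ and $r(x)\in V_\mu$. So $r-\pi_{V_\mu}$ is constant on $\Omega$. Since $r$ has mean zero,
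\begin{equation}\label{eq:affine}
r(x)=\pi_{V_\mu}(x-m_\mu),\qquad x\in\Omega .
\end{equation}
The point $m_\mu$ lies in $\inte\Omega$, so $r(\inte\Omega)$ is a neighborhood of $0$ in $V_\mu$. By Step 1, the closed convex set $\Omega$ contains a half-line in every direction of $V_\mu$. Therefore $\Omega+V_\mu=\Omega$.

\medskip\noindent\emph{Step 3: the elements of $H_\mu$ split.}
Let $\nu\in\Mo$ and $T=T_{\mu\nu}=I+u$. Composition with $T$ is an isometry that maps $F_\nu$ onto $F_\mu$, so
\begin{equation}\label{eq:transport}
N_\nu\circ T=N+\Pi u,\qquad r_\nu\circ T=r+(u-\Pi u).
\end{equation}
By \eqref{eq:affine} applied to $\nu$, the values of $r_\nu$ span $V_\nu$, and the affine hull of the values of $N_\nu$ has direction $V_\nu^\perp$.

If $u\in H_\mu$ is small and $\Pi u=0$, the first identity in \eqref{eq:transport} gives $V_\nu=V_\mu$. The second then shows that $u$ takes its values in $V_\mu$. If $u\in H_\mu$ is small and $\Pi u=u$, the second identity gives $V_\nu=V_\mu$. Combined with \eqref{eq:affine}, it shows that $\pi_{V_\mu}u$ is constant.

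Since $\Pi H_\mu\subset H_\mu$, every $u\in H_\mu$ is the sum of a gradient field with values in $V_\mu$, a gradient field with values in $V_\mu^\perp$, and a constant. As $\Omega$ is convex, the potentials of these two fields depend only on $y\in V_\mu$ and only on $z\in V_\mu^\perp$ respectively. Hence $T_{\mu\nu}$ is a product map for every $\nu\in\MM$. Its two factors are gradients of convex functions, so they are the optimal maps between the marginals.

For an arbitrary $\nu\in\Mo$, the second identity in \eqref{eq:transport} now shows that $V_\nu\subset V_\mu$. By symmetry, $V=V_\mu$ does not depend on $\mu\in\Mo$. This proves (iii), and (iv) follows from Theorem \ref{theo:main}(iii).

\medskip\noindent\emph{Step 4: conclusion.}
By Step 3,
\[
W_2^2(\mu,\nu)=W_2^2(\mu^0,\nu^0)+W_2^2(\mu^1,\nu^1)
\]
on $\Mo\times\MM$, and by continuity on $\MM\times\MM$. The optimal coupling of any two members therefore projects onto the optimal couplings of their marginals. This is (i).

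Every $h\in\Gamma_\mu$ is thus a product map $(h^0(z),h^1(y))$. The identity $N\circ h=N$ says that $h^0=I$. Together with Lemma \ref{lem:dense}, this proves (ii).

Finally, suppose that $\dim V=1$. Each $h^1$ is then a nondecreasing function that preserves a probability measure with a positive density on the line, so it is the identity. Hence $\Gamma_\mu=\{I\}$ and $r=0$, which contradicts \eqref{eq:affine}.
\end{proof}

\begin{coro}\label{coro:plane}
For a closed convex set $\Omega\subset\RR^d$ with nonempty interior, the following are equivalent.
\begin{itemize}
\item[\emph{(a)}] The set $\Omega$ contains no two-dimensional affine plane.
\item[\emph{(b)}] In every stable parametric family $\MM\subset\PP_+(\Omega)$, formula \eqref{eq:average} holds for every $\mu_0\in\MM$ and every random member.
\end{itemize}
\end{coro}

\begin{proof}
Under (a), the subspace $V$ of Theorem \ref{theo:split} is $\{0\}$, and Proposition \ref{prop:average} gives (b). If (a) fails, then $\Omega=\Omega'\times\RR^2$ in suitable orthonormal coordinates. Fix $\sigma\in\PP_+(\Omega')$; this factor is absent when $d=2$. The measures $\sigma\otimes\mathcal N(0,A^2)$, with $A$ symmetric positive definite, form a stable family of dimension three. It is not compatible, because $BA^{-1}$ is not symmetric when $AB\neq BA$. So (b) fails by Proposition \ref{prop:average}.
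\end{proof}

Condition (a) holds for orthants and for the cone of positive semidefinite matrices. On the whole space, a condition on the tails can play the same role.

\begin{coro}
Let $\MM\subset\PP_+(\Omega)$ be stable and parametric. Suppose that the ratio of any two of its densities is bounded on $\Omega$, and that one member has moments of all orders. Then $\MM$ is compatible.
\end{coro}

\begin{proof}
All members have moments of all orders. Take $\mu\in\Mo$ and a small $t>0$, and let $\mu_t\in\MM$ be the dilation in Theorem \ref{theo:split}(iii). Since $\mu_t\le c\,\mu$ for some $c<\infty$,
\[
(1+t)^k\int|r_\mu|^k\,d\mu=\int|r_\mu|^k\,d\mu_t\le c\int|r_\mu|^k\,d\mu\qquad\text{for all }k\ge1 .
\]
This forces $r_\mu=0$.
\end{proof}

We end with the limits of these results. Finite dimension cannot be dropped from Theorem \ref{theo:volume}, since $\DD$ is stable and is not compatible for $d\ge2$. The volume condition cannot be dropped either, as the uniform measures on ellipses show. Finally, Theorem \ref{theo:split} confines the failure of compatibility to a subspace $V$ along which the model has a scale parameter. It does not classify the families that can occur on $V$, and we do not address that question here.

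\end{document}
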